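# Weak Convergence and Sharp Last-Iterate Rates of a Forward-Backward Algorithm with Linesearch for Convex Minimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the projection–contraction forward-backward algorithm of Suantai, Kankam and Cholamjiak for a solvable convex problem $\min(f+g)$. Its weak convergence was proved for gradients that are uniformly continuous on bounded sets and stepsizes that are bounded away from zero. We remove both hypotheses: it suffices that $f$ be Fréchet differentiable on an open set containing the iterates and the closure of $\operatorname{dom}g$. We then estimate the objective gap and the least subgradient norm at the $k$-th forward-backward point. Both are $o(1/k)$ if the stepsizes are bounded away from zero. If $\nabla f$ has a concave modulus of continuity $\omega$ on a suitable bounded set, they are $O(\omega(1/k))$ and $O(\omega(\omega(1/k)))$, respectively, with no condition on the stepsizes. These two orders are the exact worst-case orders of the algorithm, for every such modulus and every admissible choice of parameters. For a $\nu$-Hölder gradient they are $k^{-\nu}$ and $k^{-\nu^2}$.

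**Keywords:** convex minimization problem; forward-backward splitting; linesearch; last-iterate rate; modulus of continuity

## 1. Introduction

Consider, in a real Hilbert space $H$, the problem

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1}$$

where $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. We write $S_*$ for its solution set and $F_*$ for its optimal value. When $f$ is differentiable, the solutions are the fixed points of

$$J(x,\alpha):=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)),\qquad\alpha>0.$$

The forward-backward method iterates this map, and its classical analysis needs a Lipschitz constant of $\nabla f$ [1]. Bello Cruz and Nghia [2] avoided that constant by means of the test

$$\alpha\|\nabla f(x)-\nabla f(J(x,\alpha))\|\le\delta\|x-J(x,\alpha)\|.\tag{2}$$

**Algorithm 1** ([2]). Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Put $x^{k+1}=J(x^k,\alpha_k)$, where $\alpha_k$ is the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ that satisfies (2) at $x^k$.

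They proved weak convergence under the following conditions (see also Salzo [3]):

(A1) $\operatorname{dom}g$ is closed and contained in $\operatorname{dom}f$.

(A2) $f$ is Fréchet differentiable on an open neighborhood of $\operatorname{dom}g$, and $\nabla f$ is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}g$.

In 2020, Suantai, Kankam and Cholamjiak [4] added a correction step of the projection–contraction type, which goes back to [5,6].

**Algorithm 2** ([4]). Choose $\alpha_k$ as in Algorithm 1 and fix $\gamma\in(0,2)$. Put $y^k=J(x^k,\alpha_k)$ and $x^{k+1}=x^k-\gamma\eta_kd_k$, where

$$d_k=x^k-y^k-\alpha_k(\nabla f(x^k)-\nabla f(y^k)),\qquad\eta_k=(1-\delta)\frac{\|x^k-y^k\|^2}{\|d_k\|^2}.\tag{3}$$

Their main theorem says that $(x^k)$ converges weakly to a solution if $S_*\neq\emptyset$, (A1) and (A2) hold, and $\inf_k\alpha_k>0$. It gives no rate. Algorithm 2 is not a descent method, and $F(x^k)$ can be infinite, so the arguments used for Algorithm 1 do not apply to it.

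Related linesearch methods for monotone inclusions converge under uniform continuity conditions [7,8], or under continuity in finite dimension [9]. The closest rates known to us are the following.

- For projection–contraction methods, Cai, Gu and He [10] proved an ergodic $O(1/k)$ rate.
- For convex minimization, Monteiro and Svaiter [11] specialized the hybrid proximal framework of [12] and obtained $O(1/k)$ for the *best* residual.
- Last-iterate $O(1/k)$ bounds are known for the exact relaxed proximal point method with restricted relaxation [13], and for the objective in extragradient methods whose stepsizes enforce descent [14].
- For $\nu$-Hölder gradients, the forward-backward method has objective rate $O(k^{-\nu})$ [15].
- For monotone problems, recent work gives a last-iterate residual $o(k^{-1/2})$ for backtracking extragradient methods under local Lipschitz continuity [16], and best-iterate bounds for Tseng's method under Hölder continuity [17].

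In this paper, we strengthen the theorem of [4] in three ways, always assuming $S_*\ne\emptyset$ and allowing every $\delta\in(0,1)$. First, weak convergence holds if $f$ is merely Fréchet differentiable near the iterates and the closure of $\operatorname{dom}g$, with no bound on the stepsizes. Second, if $\inf_k\alpha_k>0$, then $F(y^k)-F_*$ and $\operatorname{dist}(0,\partial F(y^k))$ are both $o(1/k)$. Third, for each concave modulus of continuity of $\nabla f$, we determine the exact worst-case order of both quantities.

The main tool is Lemma 5, which holds for arbitrary bounded stepsizes. It is an inexact counterpart of estimates of Brezis [18] for gradient flows and Güler [19] for the proximal point method. Its proof borrows two ideas: testing a one-step inequality at earlier iterates [20,21], and measuring stationarity through the Moreau envelope [22]. The use of the last rejected stepsize is standard [2,7].

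Section 2 collects the tools. Section 3 proves convergence and the upper bounds, Section 4 gives the matching examples, and Section 5 concludes.

## 2. Preliminaries

We work under two conditions, which are weaker than those of [4].

(B1) $f$ and $g$ are proper, lower semicontinuous and convex, and $S_*\neq\emptyset$.

(B2) $f$ is finite and Fréchet differentiable on an open set $U$ containing $D:=\overline{\operatorname{dom}g}$.

The following facts are standard [18,23]. The gradient $\nabla f$ is monotone and norm continuous on $U$. We have $\partial F=\nabla f+\partial g$, and this operator has a closed graph. For $x\in U$, we have $J(x,\alpha)\to P_Dx$ as $\alpha\downarrow0$, where $P_D$ is the metric projection. The definition of the proximal map gives

$$\frac{x-y}{\alpha}-\nabla f(x)+\nabla f(y)\in\partial F(y)\qquad\text{for }y=J(x,\alpha).\tag{4}$$

For $p=\operatorname{prox}_{\mu F}x$ and $z\in\operatorname{dom}F$, we have $(x-p)/\mu\in\partial F(p)$, and therefore

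$$2\mu(F(p)-F(z))+\|x-p\|^2+\|p-z\|^2\le\|x-z\|^2.\tag{5}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is subadditive, $t/\omega(t)$ is nondecreasing, and

$$\min\{1,a\}\,\omega(t)\le\omega(at)\le\max\{1,a\}\,\omega(t)\qquad(a,t>0).\tag{6}$$

We say that $\nabla f$ has modulus $\omega$ on a set if $\|\nabla f(u)-\nabla f(v)\|\le\omega(\|u-v\|)$ for all $u,v$ in that set. A uniformly continuous map on a convex set always has a modulus.

**Lemma 1** (Opial; see [23]). *If $\|x^k-z\|$ converges for each $z$ in a nonempty set $S$, and all weak cluster points of $(x^k)$ lie in $S$, then $(x^k)$ converges weakly to a point of $S$.*

**Lemma 2** (cf. [2]). *For $x\in U$ and $0<\alpha<\alpha'$,*

$$\|x-J(x,\alpha)\|\le\|x-J(x,\alpha')\|\le\frac{\alpha'}{\alpha}\|x-J(x,\alpha)\|.$$

**Proof.** Put $u=x-J(x,\alpha)$ and $u'=x-J(x,\alpha')$. Monotonicity of $\partial g$ gives $\langle u/\alpha-u'/\alpha',u'-u\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|u'\|-\|u\|)(\|u'\|/\alpha'-\|u\|/\alpha)\le0$. If either asserted inequality failed, this product would be positive. □

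**Lemma 3.** *Suppose that (2) fails at $(u_j,\beta_j)\in U\times(0,\infty)$ for all $j$, that $\beta_j\to0$, that $u_j\to u\in U$, and that $v_j:=J(u_j,\beta_j)$ converges in norm. Then $u\in S_*$. In particular, the linesearch terminates at every point of $U$.*

**Proof.** The limit of $(v_j)$ lies in $D\subseteq U$, so both $\nabla f(u_j)$ and $\nabla f(v_j)$ converge. The inequality

$$\delta\|u_j-v_j\|<\beta_j\|\nabla f(u_j)-\nabla f(v_j)\|$$

shows first that $v_j\to u$, and then that $\|u_j-v_j\|/\beta_j\to0$. By (4) and closedness of the graph, $0\in\partial F(u)$.

If every trial failed at some $x\in U$, the first part would give $x\in S_*$. But then $J(x,\sigma)=x$ and the first trial would succeed. □

## 3. Main Results

The correction step of Algorithm 2 can leave $\operatorname{dom}g$. As in [7], we therefore allow an optional projection.

**Algorithm 3. Step 0.** Choose $\sigma>0$, $\theta,\delta\in(0,1)$, $\gamma\in(0,2)$, a closed convex set $X\supseteq D$, and $x^0\in X\cap U$.

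**Step 1.** Let $\alpha_k$ be the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ that satisfies (2) at $x^k$, and put $y^k=J(x^k,\alpha_k)$. Stop if $y^k=x^k$.

**Step 2.** With $d_k$ and $\eta_k$ as in (3), put $x^{k+1}=P_X(x^k-\gamma\eta_kd_k)$ and return to Step 1.

The choice $X=H$ gives Algorithm 2. The iteration makes sense only if every $x^k$ lies in $U$, and we assume this. It is automatic when $X\subseteq U$, for instance when $X=D$ or $X=U=H$. If the algorithm stops, then $x^k\in S_*$ by (4), so we consider infinite sequences.

Put $x_*=P_{S_*}x^0$ and $R=\|x^0-x_*\|$, and define

$$r_k=\|x^k-y^k\|,\qquad w^k=\frac{d_k}{\alpha_k},\qquad t_k=\gamma\eta_k\alpha_k,\qquad\Lambda_k=\sum_{j<k}\alpha_j.$$

We use the constants

$$\ell=\frac{\gamma(1-\delta)}{1+\delta^2},\qquad h=\frac{\gamma\sigma}{1-\delta},\qquad c=\frac{\gamma(2-\gamma)(1-\delta)^2}{1+\delta^2}\in(0,1),\qquad\mu=\frac{2h}{c},\qquad K=\mu\sqrt{2/c}.$$

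**Lemma 4.** *We have $w^k\in\partial F(y^k)$, $\|w^k\|\le2r_k/\alpha_k$ and $\ell\alpha_k\le t_k\le h\alpha_k/\sigma\le h$. Moreover, for all $z\in\operatorname{dom}F$,*

$$\|x^{k+1}-z\|^2+2t_k(F(y^k)-F(z))+cr_k^2\le\|x^k-z\|^2.\tag{7}$$

**Proof.** The inclusion is (4). The test (2) and monotonicity of $\nabla f$ give

$$(1-\delta)r_k\le\|d_k\|\le\sqrt{1+\delta^2}\,r_k,\qquad\langle d_k,x^k-y^k\rangle\ge(1-\delta)r_k^2=\eta_k\|d_k\|^2.$$

Hence $\frac{1-\delta}{1+\delta^2}\le\eta_k\le\frac1{1-\delta}$, and the bounds on $w^k$ and $t_k$ follow. Since $z\in X$,

$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-2t_k\langle w^k,y^k-z\rangle-2\gamma\eta_k\langle d_k,x^k-y^k\rangle+\gamma^2\eta_k^2\|d_k\|^2\\&\le\|x^k-z\|^2-2t_k(F(y^k)-F(z))-\gamma(2-\gamma)(1-\delta)\eta_kr_k^2.\end{aligned}$$

The lower bound on $\eta_k$ yields (7). □

Taking $z\in S_*$ in (7) shows that $\|x^k-z\|$ is nonincreasing and that

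$$\sum_{k\ge0}\big(2t_k(F(y^k)-F_*)+cr_k^2\big)\le R^2.\tag{8}$$

For the analysis only, we introduce

$$p^k=\operatorname{prox}_{\mu F}x^k,\qquad G_k=\|x^k-p^k\|/\mu.$$

Thus $G_k$ is the norm of the gradient of the Moreau envelope of $F$ at $x^k$.

**Lemma 5.** *Let $0\le n\le N$ and $s=\mu+\sum_{k=n}^{N-1}t_k$. For all $z\in\operatorname{dom}F$,*

$$\tfrac12s^2G_N^2+2s(F(p^N)-F(z))+\|p^N-z\|^2\le\|x^n-z\|^2.\tag{9}$$

*Consequently, for every $v\in\partial F(z)$,*

$$G_N\le\sqrt2\Big(\|v\|+\frac{\|x^n-z\|}{s}\Big).\tag{10}$$

**Proof.** Write $p=p^N$ and $b_k=F(y^k)-F(p)$. For $n\le j\le N$, put

$$s_j=\mu+\sum_{k=j}^{N-1}t_k,\qquad E_j=\|x^N-p\|^2+\sum_{k=j}^{N-1}(2t_kb_k+cr_k^2).$$

Sum (7) over $j\le k<N$ and add (5) with $x=x^N$. This gives

$$E_j+2s_j(F(p)-F(z))+\|p-z\|^2\le\|x^j-z\|^2.\tag{11}$$

Let $j<N$. The choices $z=p$ and $z=y^j$ in (11) give, respectively,

$$E_j\le\|x^j-p\|^2,\qquad E_j+\|y^j-p\|^2\le2s_jb_j+r_j^2.$$

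For $\varepsilon\in(0,1]$, Young's inequality gives

$$\|y^j-p\|^2\ge(1-\varepsilon)\|x^j-p\|^2-(\varepsilon^{-1}-1)r_j^2.$$

Combining the last three inequalities, we obtain

$$(2-\varepsilon)E_j\le2s_jb_j+\varepsilon^{-1}r_j^2.$$

Put $u=t_j/s_j$, so that $0<u\le h/\mu=c/2$. Choose $\varepsilon=u/c$ and multiply by $u$. The right side becomes $2t_jb_j+cr_j^2=E_j-E_{j+1}$. Hence

$$E_{j+1}\le\Big((1-u)^2+\frac{1-c}{c}u^2\Big)E_j.$$

The factor is positive and $E_N\ge0$, so every $E_j$ is nonnegative. Since $1-u=s_{j+1}/s_j$,

$$\frac{E_{j+1}}{s_{j+1}^2}\le\Big(1+\frac{1-c}{c}\,\frac{t_j^2}{s_{j+1}^2}\Big)\frac{E_j}{s_j^2}.$$

Using $(1-c)s_j\le s_{j+1}$ and $t_j\le h$, we find

$$\frac{1-c}{c}\,\frac{t_j^2}{s_{j+1}^2}\le\frac hc\,\frac{t_j}{s_js_{j+1}}=\frac\mu2\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big).$$

These terms sum to at most $\frac12$, because $s_N=\mu$. Therefore

$$G_N^2=\frac{E_N}{s_N^2}\le e^{1/2}\frac{E_n}{s_n^2}\le\frac{2E_n}{s^2}.$$

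Substituting this in (11) with $j=n$ proves (9). Finally, for $v\in\partial F(z)$,

$$2s(F(p)-F(z))+\|p-z\|^2\ge2s\langle v,p-z\rangle+\|p-z\|^2\ge-s^2\|v\|^2,$$

and (10) follows. □

**Lemma 6.** *For every $k$,*

$$r_k\le KG_k,\qquad F(p^k)-F_*\le RG_k,\qquad F(y^k)-F_*\le(R+2K\|w^k\|)G_k.\tag{12}$$

**Proof.** Put $b=F(y^k)-F(p^k)$. By (5) with $x=x^k$ and $z=y^k$, we have $2\mu b\ge-r_k^2$, so $2t_kb\ge-\frac c2r_k^2$. Then (7) with $z=p^k$ gives $\frac c2r_k^2\le\mu^2G_k^2$, which is the first bound.

The second follows from $(x^k-p^k)/\mu\in\partial F(p^k)$ and $\|p^k-x_*\|\le\|x^k-x_*\|\le R$. The third follows from the second and

$$b\le\|w^k\|\|y^k-p^k\|\le(K+\mu)\|w^k\|G_k\le2K\|w^k\|G_k.\qquad\square$$

**Theorem 1.** *Assume (B1) and (B2), and let $(x^k)\subset U$ be generated by Algorithm 3.*

*(i) The sequence $(x^k)$ converges weakly to a point of $S_*$. The convergence is strong if $\sum_k\alpha_k<\infty$.*

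*(ii) For all $k$, $G_k\le\sqrt2R/(\mu+\ell\Lambda_k)$. If $\sum_k\alpha_k=\infty$, then $G_k$ and $\|x^k-y^k\|$ are $o(1/\Lambda_k)$.*

*(iii) If $\inf_k\alpha_k>0$, then*

$$F(y^k)-F_*=o(1/k),\qquad\operatorname{dist}(0,\partial F(y^k))\le\|w^k\|=o(1/k).$$

**Proof.** We prove (i) last.

(ii) The bound is (10) with $n=0$, $z=x_*$ and $v=0$. Suppose $\Lambda_k\to\infty$. Then $x^k-p^k\to0$, so $\|p^k-x_*\|$ tends to $d:=\lim_k\|x^k-x_*\|$. Apply (9) with $z=x_*$ and fixed $n$. Since $s\ge\ell(\Lambda_N-\Lambda_n)$,

$$\limsup_{N\to\infty}\tfrac12\ell^2\Lambda_N^2G_N^2\le\|x^n-x_*\|^2-d^2.$$

The right side tends to $0$ as $n\to\infty$. The assertion on $r_k$ follows from (12).

(iii) Let $\alpha=\inf_k\alpha_k$. Then $\Lambda_k\ge\alpha k$ and $\|w^k\|\le2KG_k/\alpha$. Apply (ii) and (12).

(i) Suppose first that $\sum_k\alpha_k=\infty$. By (ii) and (12), $x^k-p^k\to0$ and $F(p^k)\to F_*$. Since $F$ is weakly lower semicontinuous, every weak cluster point of $(x^k)$ lies in $S_*$. Lemma 1 applies.

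Now suppose that $\sum_k\alpha_k<\infty$. Put $a_k=F(y^k)-F_*\ge0$ and $\tau_n=\sum_{k\ge n}t_k\in(0,\infty)$. We claim that $\liminf_na_n\tau_n=0$. Otherwise $a_k\tau_k\ge\varepsilon>0$ for all large $k$. Then, for all large $n$,

$$\sum_{k\ge n}t_ka_k\ge\varepsilon\sum_{k\ge n}\frac{t_k}{\tau_n}=\varepsilon,$$

which contradicts (8). Summing (7) with $z=y^n$ gives

$$\sup_{m\ge n}\|x^m-y^n\|^2\le r_n^2+2a_n\tau_n.$$

Since $r_n\to0$ by (8), the claim shows that $(x^k)$ is a Cauchy sequence. Its limit $\bar x$ is also the limit of $(y^k)$, so $\bar x\in D\subseteq U$.

For large $k$ we have $\alpha_k<\sigma$, so the stepsize $\alpha_k/\theta$ was rejected. By Lemma 2, $\|x^k-J(x^k,\alpha_k/\theta)\|\le r_k/\theta\to0$. Lemma 3 now gives $\bar x\in S_*$. □

We next quantify uniform continuity. Let $B$ be the closed ball with center $x_*$ and radius $R(1+1/(\theta\sqrt c))$.

**Theorem 2.** *Assume (B1) and (B2). Suppose that $X\subseteq U$ and that $\nabla f$ has modulus $\omega$ on $X\cap B$. Put $\Omega(t)=\omega(t)+t/\sigma$ and $e_k=\Omega(R/k)$. There is a constant $C$, depending only on $\theta,\delta,\gamma$, such that for all $k\ge1$,*

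$$G_k\le Ce_k,\qquad\|w^k\|\le C\,\Omega(\sigma e_k),\qquad F(y^k)-F_*\le C\big(R+\sigma\Omega(\sigma e_k)\big)e_k.$$

*In particular,*

$$F(y^k)-F_*=O(\omega(1/k)),\qquad\operatorname{dist}(0,\partial F(y^k))=O\big(\omega(\omega(1/k))\big),\tag{13}$$

*with constants depending only on $\omega$, the parameters and an upper bound for $R$.*

**Proof.** The function $\Omega$ is a modulus. We first show that

$$\alpha_k\ge\theta\delta\,\frac{r_k}{\Omega(r_k)},\qquad\text{and hence}\qquad\|w^k\|\le\frac{2}{\theta\delta}\Omega(r_k).\tag{14}$$

This is clear if $\alpha_k=\sigma$. Otherwise put $\hat y=J(x^k,\alpha_k/\theta)$ and $\hat r=\|x^k-\hat y\|$. Lemma 2 and (8) give $r_k\le\hat r\le R/(\theta\sqrt c)$, so $x^k,\hat y\in X\cap B$. Since this trial was rejected, $\delta\hat r<(\alpha_k/\theta)\omega(\hat r)$. As $t/\omega(t)$ is nondecreasing, (14) follows.

Fix $k\ge1$. If $r_n\le R/k$ for some $n<k$, apply (10) with $N=k$, $z=y^n$ and $v=w^n$. By (14),

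$$G_k\le\sqrt2\Big(\|w^n\|+\frac{r_n}{\mu}\Big)\le\sqrt2\Big(\frac2{\theta\delta}+\frac\sigma\mu\Big)e_k.$$

If instead $r_n>R/k$ for all $n<k$, then (14) gives $\Lambda_k\ge\theta\delta R/e_k$. Theorem 1(ii) then yields $G_k\le\sqrt2\,e_k/(\ell\theta\delta)$.

The ratios $\mu/\sigma$ and $K/\sigma$ depend only on $\gamma$ and $\delta$. This proves the first bound, and the other two follow from (12), (14) and (6). Finally, $\Omega$ is at most a constant multiple of $\omega$ on each bounded interval, so (6) gives (13). □

Under (A1) and (A2), Theorem 2 applies with $X=\operatorname{dom}g$. It applies to Algorithm 2 itself whenever $\nabla f$ is uniformly continuous on bounded subsets of $H$.

**Corollary 1.** *Theorem 1(ii), Theorem 1(iii) and Theorem 2 also hold for the following replacements of Step 2, with $\ell=1$, $h=\sigma$ and the indicated value of $c$:*

*(a) Tseng's step $x^{k+1}=P_X(x^k-d_k)$, with $c=1-\delta^2$;*

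*(b) the forward-backward step $x^{k+1}=y^k$, provided $\delta<\frac12$, with $c=1-2\delta$.*

**Proof.** Those proofs use Step 2 only through Lemma 4 and the inclusion $x^k\in X$. It therefore suffices to verify (7) with $t_k=\alpha_k$. For (a), expand the square as in Lemma 4 and use

$$\|d_k\|^2-2\langle d_k,x^k-y^k\rangle=\|d_k-(x^k-y^k)\|^2-r_k^2\le-(1-\delta^2)r_k^2.$$

For (b), convexity and (2) give

$$f(y^k)-f(z)\le\langle\nabla f(y^k),y^k-x^k\rangle+\langle\nabla f(x^k),x^k-z\rangle\le\langle\nabla f(x^k),y^k-z\rangle+\delta r_k^2/\alpha_k.$$

Add the inequality $g(y^k)-g(z)\le\langle(x^k-y^k)/\alpha_k-\nabla f(x^k),y^k-z\rangle$ and multiply by $2\alpha_k$ to obtain (7). □

## 4. Worst-Case Examples

We now show that neither order in (13) can be improved for Algorithm 3. The iterates in the examples stay in $\operatorname{dom}g$, so the choice of $X$ is irrelevant and Algorithm 2 is covered.

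**Theorem 3.** *Fix a modulus $\omega$ and parameters $\sigma>0$, $\theta,\delta\in(0,1)$, $\gamma\in(0,2)$. There are $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$, each of the inequalities*

$$F(y^n)-F_*\ge c_0\,\omega(1/n),\qquad\operatorname{dist}(0,\partial F(y^n))\ge c_0\,\omega(\omega(1/n))$$

*holds for some problem (1) and starting point such that $\dim H\le2$, $S_*\ne\emptyset$, $R\le1$, and $\nabla f$ has modulus $\omega$ on $H$.*

**Proof.** As $t\downarrow0$, the ratio $\omega(t)/t$ increases to a limit in $(0,\infty]$. We treat finite and infinite limits separately.

**Case 1: the limit is finite.** Both $\omega(1/n)$ and $\omega(\omega(1/n))$ are then $O(1/n)$. On $\mathbb R$, take

$$g=0,\qquad f'(x)=q\max\{-1,\min\{x,1\}\},\qquad q=\frac1{4\sigma n},\qquad x^0=1.$$

For large $n$ we have $\sigma q\le\delta$ and $q\le\omega(2)/2$. The latter implies that $f'$ has modulus $\omega$. If $x^k\in(0,1]$, the stepsize $\sigma$ is accepted and

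$$y^k=(1-\sigma q)x^k,\qquad x^{k+1}=\Big(1-\frac{\gamma(1-\delta)\sigma q}{1-\sigma q}\Big)x^k\ge\Big(1-\frac1{2n}\Big)x^k.$$

Thus $x^n\ge\frac12$ and $y^n\ge\frac38$. Both $F(y^n)-F_*$ and $F'(y^n)$ are at least a constant multiple of $1/n$.

**Case 2: the limit is infinite.** We construct an orbit that makes $N$ short steps and then one long step into a region where the gradient is large. All implied constants below are independent of $N$.

*Step 1: the problem.* For a large integer $N$, put

$$\beta=\frac\delta2,\qquad\lambda=\min\{1,\theta^{-1}-1,\gamma(1-\delta)\},\qquad\Delta=\frac1{2N},\qquad\rho=\frac{\beta\Delta}{\gamma(1-\delta)(1+\beta^2)}.$$

Since $\rho/\omega(\rho)\to0$, for large $N$ we can choose $\bar\alpha=\sigma\theta^m$, with $m\ge1$, such that

$$\xi:=\frac{\rho}{\bar\alpha\,\omega(\rho)}\in\Big(\frac{\theta\lambda}4,\frac\lambda4\Big].$$

Then $\bar\alpha\to0$, and we may assume $\bar\alpha\le\sigma\beta^2/2$. Put

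$$b=\xi\omega(\rho)=\rho/\bar\alpha,\qquad\varepsilon=b/\beta,\qquad\bar u=\beta\rho+\sigma\varepsilon(1-\beta^2).$$

By (6), $b$ and $\varepsilon$ are of exact order $\omega(1/N)$.

Define a convex function $\phi$ by $\phi(0)=0$ and

$$\phi'(v)=\xi\omega(v)\quad(v\ge0),\qquad\phi'(v)=-\tfrac12\omega(-v)\quad(v<0).$$

On $\mathbb R^2$, let $f(u,v)=\varepsilon u+\phi(v)$, and let $g$ be the indicator function of the half-plane $Q=\{(u,v):\beta u+v\ge0\}$. Subadditivity and monotonicity of $\omega$, together with $\xi\le\frac12$, show that $\nabla f$ has modulus $\omega$.

For large $N$ there is a least $v_*>0$ with $\omega(v_*)=\omega(\rho)/\beta^2$, and $v_*\to0$. At the boundary point $(-v_*/\beta,v_*)$, the gradient of $f$ is $(\varepsilon/\beta)(\beta,1)$, so this point is a solution. We start from $x^0=(\bar u+\frac12,\rho)$. Then $R\le\frac12+o(1)\le1$.

Since $P_Q$ is nonexpansive,

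$$\|x-J(x,a)\|\le a\|\nabla f(x)\|\qquad(x\in Q,\ a>0).\tag{15}$$

*Step 2: the short steps.* Let $x=(u,\rho)$ with $u\ge\bar u+\Delta$, so that $\nabla f(x)=(\varepsilon,b)$. Projecting onto $Q$, we find that the second coordinate of $J(x,a)$ is

$$\max\Big\{\rho-ab,\ -\frac{\beta}{1+\beta^2}\big(u-\bar u+(\sigma-a)\varepsilon(1-\beta^2)\big)\Big\}.$$

For $\bar\alpha/\theta\le a\le\sigma$, the first entry is at most $-(\theta^{-1}-1)\rho$ and the second is at most $-\gamma(1-\delta)\rho$. Hence this coordinate is at most $-\lambda\rho$. By (6) and (15),

$$\|\nabla f(x)-\nabla f(J(x,a))\|\ge b+\tfrac\lambda2\omega(\rho)\ge3b>2b\sqrt{1+\beta^2}\ge\frac\delta a\|x-J(x,a)\|.$$

So every trial larger than $\bar\alpha$ is rejected.

For $a=\bar\alpha$, we have $J(x,\bar\alpha)=(u-\bar\alpha\varepsilon,0)$, because $\bar u\ge\bar\alpha\varepsilon$. The gradient difference is $(0,b)$, and (2) holds because $b\le\delta\varepsilon$. Formula (3) gives $d=(\bar\alpha\varepsilon,0)$ and $\eta=(1-\delta)(1+\beta^2)$, so the next iterate is $(u-\Delta,\rho)$. By induction,

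$$x^k=(\bar u+(N-k)\Delta,\rho)\qquad(0\le k\le N).$$

For $k<N$, it follows that

$$F(y^k)-F_*\ge F(y^k)-F(0,0)\ge\varepsilon(N-k)\Delta.$$

Taking $N=2n$ and $k=n$ gives $F(y^n)-F_*\ge\varepsilon/4$. This proves the first inequality of the theorem.

*Step 3: the long step.* At $x^N=(\bar u,\rho)$, we have

$$x^N-\sigma\nabla f(x^N)=-(\sigma b-\rho)(\beta,1),$$

and this point projects onto $(0,0)$. The first trial is accepted, because $\delta\bar u\ge2\sigma b(1-\beta^2)\ge\sigma b$. Thus $y^N=(0,0)$ and $d_N=(\bar u,\rho-\sigma b)$. Moreover,

$$\langle-d_N,(\beta,1)\rangle=b\big(\sigma\beta^2-(1+\beta^2)\bar\alpha\big)\ge0.$$

Therefore $x^{N+1}=x^N-\gamma\eta_Nd_N$ lies in $Q$. Since $\gamma\eta_N\ge\ell$, its second coordinate $V$ satisfies $V\ge\ell\sigma b/2$. By (6), for some $c_1>0$,

$$\phi'(V)\ge c_1\,\omega(\omega(1/N)).$$

*Step 4: the last subgradient.* Let $v$ be the second coordinate of $y^{N+1}$. By (2) and (15), $|\phi'(V)-\phi'(v)|\le\delta(\varepsilon+\phi'(V))$. Hence

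$$\phi'(v)\ge(1-\delta)\phi'(V)-\varepsilon.$$

Every element of $\partial F(y^{N+1})$ has the form $(\varepsilon,\phi'(v))-s(\beta,1)$ with $s\ge0$. Taking the inner product with $(-1,\beta)$ eliminates $s$ and gives

$$\operatorname{dist}(0,\partial F(y^{N+1}))\ge\frac{\beta\phi'(v)-\varepsilon}{\sqrt{1+\beta^2}}\ge\frac{\beta(1-\delta)c_1\,\omega(\omega(1/N))-2\varepsilon}{\sqrt{1+\beta^2}}.$$

Since $\omega(t)/t\to\infty$ as $t\downarrow0$, we have $\varepsilon=o(\omega(\omega(1/N)))$. Taking $N=n-1$ proves the second inequality. □

The problems in Theorem 3 depend on $n$. This is why the worst-case order $1/n$ for Lipschitz gradients is compatible with the rate $o(1/k)$ that Theorem 1(iii) gives for each fixed problem.

## 5. Conclusions

Under (B1) and (B2), the algorithm of [4] converges weakly whenever its iterates remain in $U$. It needs neither uniform continuity of the gradient nor a lower bound on the stepsizes. With such a lower bound, the objective gap and the least subgradient norm at $y^k$ are both $o(1/k)$.

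When the gradient has a modulus $\omega$ as in Theorem 2, the exact worst-case orders of these two quantities are $\omega(1/k)$ and $\omega(\omega(1/k))$. The upper bounds extend to Tseng's method and, for $\delta<\frac12$, to the forward-backward method with the same linesearch. The lower bounds concern Algorithm 3 only and do not limit other first-order methods.
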